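\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem*{Iv}{Ivanov's Theorem}
\newtheorem*{Gr}{Gr\"unbaum's Theorem}
\newtheorem*{Mm}{Minimax Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Complexity of Pseudoconvex Vector Problems over Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving vector problems with cone constraints for which the Fritz John conditions are sufficient for global optimality.

We prove that Fritz John pseudoconvex problems can be solved globally in polynomial time. If the problem has $s$ variables and condition number $\kappa$, then any feasible point can be improved to an $\eps$-weakly efficient global solution with $O(s\log^2(\kappa/\eps))$ evaluations of the data and their Jacobians. The bound holds for arbitrary solid cones and any number of objectives and constraints, although such a problem may have no strictly monotone quasiconvex scalarization.

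We prove that this bound is optimal up to a factor $\log\log s$, even for randomized methods. In particular, these problems are strictly harder than convex ones.

We also show that for the wider class of Fritz John pseudoinvex problems every deterministic method needs exponentially many evaluations.

\medskip
2020 {\it Mathematics Subject Classification:} 90C26; \quad 90C29; \quad 90C60; \quad 26B25

{\it Key words and phrases:} vector optimization; pseudoconvex vector functions; FJ-pseudoconvex and FJ-pseudoinvex problems; cutting planes; oracle complexity
\end{abstract}

\section{Introduction}

Scalar pseudoconvex functions inherit two properties of convex ones. Their stationary points are global minimizers, and they can be minimized in polynomial time by cutting planes \cite{lev65,ny83}. The first property has been carried over to vector optimization in great generality; see \cite{luc89,cam05,iva24}. Ivanov \cite{iva14} introduced Fritz John pseudoconvex (FJ-pseudoconvex) problems over arbitrary cones and showed that their Fritz John points are weakly efficient. He also identified the largest class with this property, the FJ-pseudoinvex problems. These results tell us how to recognize a solution. They leave open whether a solution can be found efficiently.

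The known methods are of two kinds. Descent methods \cite{fs00,gdi04} converge to critical points under convexity or quasiconvexity assumptions \cite{blm11,bbbc13}. Their general complexity bounds are powers of $1/\eps$, and their linear rates under strong convexity depend polynomially on the condition number \cite{fvv19}. Methods of the second kind pass to a scalar problem. This works when the lower level sets of the objective and constraint maps are convex, as for the cone-quasiconvex maps of \cite{luc89,bbp03}. FJ-pseudoconvexity does not imply this. Example \ref{ex1} below gives a pseudoconvex vector function for which no quasiconvex scalar function is compatible with the induced order. Cutting planes have also been extended to star-convex functions \cite{lv16} and to variational inequalities with a Minty solution \cite{afsz25}, where one fixed solution is compatible with all the cuts. In a vector problem, the Jacobian at a trial point gives a cut only for the points which are better than that trial point. Different trial points are usually incomparable, so their cuts cannot simply be combined. To our knowledge, no polynomial bound was known for pseudoconvex vector functions, even on a ball.

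In this paper, we determine the complexity of FJ-pseudoconvex problems almost exactly. Let $s$ be the number of variables, $\eps$ the accuracy, and $\kappa$ a bound for the Lipschitz constants and for the constant in the constraint qualification. We prove that
\[
O\bigl(s\log^2(\kappa/\eps)\bigr)
\]
evaluations are enough, and we give a variant with polynomially many arithmetic operations. The idea is to move the current point towards the center of the localization set for as long as it improves. Whatever stops this motion, a multiplier of the objective or of the constraint, supplies a cut through the center. This cut stays valid for all later iterates because the order is transitive. The bound contains one more logarithm than the bound $O(s\log(\kappa/\eps))$ for convex problems. We prove that the extra logarithm is needed: for a wide range of the parameters, every randomized method makes
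\[
\Omega\bigl(s\log^2(\kappa/\eps)/\log\log s\bigr)
\]
evaluations on some problem of the class.

Several of our tools have earlier sources. A line search for a cut at the boundary of a convex feasible set goes back to Veinott \cite{vei67}, and a bisection between two sequences of iterates is used for scalar quasar-convex functions in \cite{hss20}. Our lower bound is related to the recent nearly quadratic lower bounds for convex optimization from function values \cite{ker26,zzql26} and from membership queries \cite{vem26}. Each level of our construction is built from a maximum of hidden linear forms, as in \cite{ker26,zzql26}, and we use the product structure of the remaining uncertainty, as does \cite{ker26}. Hiding later levels by concentration is standard; see \cite{ws16}. In our setting gradients are available as well, and the task is to show that each useful gradient costs a logarithmic number of evaluations at each of logarithmically many scales.

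The remaining sections are arranged in the following way. Section \ref{s2} contains the definitions and the classical results which we use. In Section \ref{s3}, we minimize a pseudoconvex vector function over a known convex set. In Section \ref{s4}, we prove the main theorem for FJ-pseudoconvex problems, and in Section \ref{s5} the lower bound. In Section \ref{s6}, we show that the main theorem does not extend to FJ-pseudoinvex problems.

\section{Preliminaries}\label{s2}

We write $\norm{\cdot}$ for the Euclidean norm, $B$ for the closed unit ball of $\R^s$, $Jf(x)$ for the Jacobian matrix, and $t_+$ for $\max\{t,0\}$. Throughout, $C\subsetneq\R^n$ and $K\subsetneq\R^m$ are closed convex cones with fixed interior points $e\in{\rm int}(C)$ and $k\in{\rm int}(K)$. Their positive polar cones $C^*$ and $K^*$ have the compact convex bases
\[
\Lambda:=\{\lambda\in C^*\mid\lambda\cdot e=1\},\qquad M:=\{\mu\in K^*\mid\mu\cdot k=1\}.
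\]
The notation $u\preceq v$ means $v-u\in C$, and $u\prec v$ means $v-u\in{\rm int}(C)$. Recall that $u\preceq0$ (respectively $u\prec0$) if and only if $\lambda\cdot u\le0$ (respectively $\lambda\cdot u<0$) for all $\lambda\in\Lambda$. The same is true for $K$ and $M$.

We consider the problem

\bigskip
$C$-minimize $f(x)$ subject to $g(x)\in-K$,\hfill (P)
\bigskip

\noindent
where $f:X\to\R^n$ and $g:X\to\R^m$ are continuously differentiable on an open convex set $X\subset\R^s$. Its feasible set is denoted by $S$. A point $x\in S$ is weakly efficient iff no $y\in S$ satisfies $f(y)\prec f(x)$. It is a Fritz John point iff
\[
\lambda\cdot Jf(x)+\mu\cdot Jg(x)=0,\qquad\mu\cdot g(x)=0
\]
for some nonzero pair $(\lambda,\mu)\in C^*\times K^*$.

\begin{definition}[\cite{cam05,iva14}]
The function $f$ is pseudoconvex on a set $S$ iff for all $x,y\in S$ with $f(y)\prec f(x)$ we have
\begin{equation}\label{pcf}
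Jf(x)(y-x)\prec0.
\end{equation}
The problem (P) is FJ-pseudoconvex iff all feasible $x,y$ with $f(y)\prec f(x)$ satisfy (\ref{pcf}) and
\begin{equation}\label{pcg}
\mu\cdot Jg(x)(y-x)<0\quad\textrm{for every }\mu\in M\textrm{ with }\mu\cdot g(x)=0.
\end{equation}
It is FJ-pseudoinvex iff the same holds with $y-x$ replaced by some vector $\eta(x,y)$.
\end{definition}

In \cite{iva14}, condition (\ref{pcg}) is written in the equivalent form that $-Jg(x)(y-x)$ is interior to the polar of the cone of active multipliers. Nothing is assumed at infeasible points, and $S$ need not be convex.

\begin{Iv}[\cite{iva14}]
The problem {\rm (P)} is FJ-pseudoinvex exactly when all its Fritz John points are weakly efficient.
\end{Iv}

From now on, $0<\eps\le1$ and $\kappa\ge2$.

\begin{definition}
A point $x\in S$ is an $\eps$-solution iff no $y\in S$ satisfies $f(y)\preceq f(x)-\eps e$.
\end{definition}

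\begin{definition}
The problem (P) is $\kappa$-regular iff the following conditions hold.
\begin{itemize}
\item[(R1)] $S\subset B$, $S+\kappa^{-1}B\subset X$, and the maps $\lambda\cdot f$, $\mu\cdot g$, $\mu\cdot Jg$ are $\kappa$-Lipschitz on $X$ for all $\lambda\in\Lambda$, $\mu\in M$.
\item[(R2)] $\norm{\mu\cdot Jg(x)}-\mu\cdot g(x)\ge1/\kappa$ for all $x\in S$, $\mu\in M$.
\end{itemize}
\end{definition}

Positivity of the left side of (R2) is Robinson's constraint qualification. Every problem with a compact feasible set and locally Lipschitz $Jg$, which satisfies this qualification, becomes $\kappa$-regular for some $\kappa$ after scaling the variables and shrinking $X$.

A method is given $X$, the cones, $e$, $k$, $\kappa$, $\eps$, and a point $x^0\in S$. It learns about $f$ and $g$ by queries. A query, or evaluation, at $x\in X$ returns $f(x)$, $g(x)$, $Jf(x)$ and $Jg(x)$. All constants in the symbols $O$ and $\Omega$ are absolute.

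We use the following known results.

\begin{Gr}[\cite{gru60}]
Let $G\subset\R^s$ be a bounded convex set with nonempty interior and centroid $c$, and let $p\ne0$. Then the set $\{y\in G\mid p\cdot(y-c)\le0\}$ has at most $2/3$ of the volume of $G$.
\end{Gr}

\begin{Mm}[special case of \cite{sio58}]
If $\Pi\subset\R^s\times\R$ is nonempty, compact and convex, then
\[
\min_{d\in B}\ \max_{(p,\gamma)\in\Pi}(\gamma+p\cdot d)=\max_{(p,\gamma)\in\Pi}(\gamma-\norm p).
\]
\end{Mm}

\begin{proposition}\label{prob}
{\rm (a)} If $a$ is uniform on $\{-1,1\}^d$, $w\in\R^d$ and $t>0$, then
\[
\E\exp(a\cdot w)\le\exp(\norm w^2/2),\qquad\Pr(a\cdot w>t\norm w)\le\exp(-t^2/2).
\]

{\rm (b)} There is an absolute constant $\alpha\in(0,1/4]$ such that, for $N\le\alpha d$, all $N$ singular values of an $N\times d$ matrix of independent uniform signs are at least $\sqrt d/2$ with probability at least $1-2\exp(-\alpha d)$.

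{\rm (c)} If $u$ is uniform on the unit sphere of $\R^s$ and $w\ne0$, then $\Pr(u\cdot w\ge\norm w/2)\le\exp(-s/8)$.
\end{proposition}

For (a) and (b), see Section 2.2 and Theorem 4.6.1 in \cite{ver18}. For (c), see Lemma 2.2 in \cite{bal97}.

\section{Minimization of pseudoconvex vector functions over a convex set}\label{s3}

We first show that pseudoconvex vector functions cannot be reduced to quasiconvex scalar ones in an order preserving way.

\begin{example}\label{ex1}
Let $X=(-21,21)\times(-2,2)$, $d(x)=|x_1|-20-x_2^2$ and $u=d_+^2/4$. The four closed discs of radius $1/10$ with centers $(\pm20.5,\pm1)$ lie in the set $\{d<0\}$. Choose smooth functions $\chi$, even in $x_1$, and $\omega$, odd in $x_1$, as follows. Outside the discs, $\chi=1$, and $\omega=1$ when $x_1\ge1$. In the two right discs, $\omega\ge-31/32$, and $\chi=1$ wherever $\omega\ge0$. At their centers, $\omega=-31/32$ and $\chi=0$. Put
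\[
f=(u+x_2\chi,\ u-x_2\chi,\ u+\omega,\ u-\omega),\qquad C=\R^4_+.
\]
Then $f(y)\prec f(x)$ means that
\begin{equation}\label{exd}
\max\{|y_2\chi(y)-x_2\chi(x)|,\ |\omega(y)-\omega(x)|\}<u(x)-u(y).
\end{equation}

We check that $f$ is pseudoconvex on $X$. Let (\ref{exd}) hold, and put $a=d(x)$, $b=d(y)_+$, $\Delta=|y_2-x_2|$. Then $0\le b<a<1$, $|x_2|<1$ and $\Delta<3$. By symmetry, we may suppose that $x_1>20$. Since $\chi=\omega=1$ near $x$, condition (\ref{pcf}) says that
\[
D:=\frac a2\,\bigl[x_1-y_1-2x_2(x_2-y_2)\bigr]>\Delta.
\]
If $y$ lies in a left disc, then $\omega(y)\le31/32$. Hence $a^2/4>1/32$, $a>1/3$, and $D>(40-6)/6>\Delta$. Otherwise, the inequality $\omega(y)>3/4$ gives $\chi(y)=1$, so that $\Delta<(a^2-b^2)/4<(a-b)/2$. The expression in brackets equals $a-(y_1-20-y_2^2)-\Delta^2\ge a-b-\Delta^2$. Therefore
\[
D\ge\frac{a(a-b)}2-\frac{(a-b)^2}8\ge\frac{a^2-b^2}4>\Delta.
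\]

Now let $x^\pm=(\pm20.5,0)$. By (\ref{exd}), both left centers are strictly better than $x^+$, and their midpoint is $x^-$. Both right centers are strictly better than $x^-$, and their midpoint is $x^+$. If a quasiconvex function $U:X\to\R$ satisfied $U(y)<U(x)$ whenever $f(y)\prec f(x)$, we would get $U(x^-)<U(x^+)<U(x^-)$. So no such function exists.
\end{example}

The next two lemmas take the place of scalarization. The set $S$ in them need not be convex. For $x\in S$, put
\[
T(x):=\{y\in S\mid f(y)\preceq f(x)-(\eps/2)e\}.
\]
By transitivity,
\begin{equation}\label{nest}
f(a)\preceq f(x)\quad\Rightarrow\quad T(a)\subset T(x).
\end{equation}

\begin{lemma}\label{segment}
Let $f$ be pseudoconvex on $S$, $[a,b]\subset S$ and $Jf(b)(b-a)\prec0$. Then $Jf(z)(b-a)\prec0$ for all $z\in[a,b]$. In particular, $f(b)\prec f(a)$.
\end{lemma}
\begin{proof}
The points of $[a,b]$ where the relation fails form a closed set which does not contain $b$. Suppose that it is nonempty, and let $z$ be its point nearest to $b$. The mean value theorem, applied to each $\lambda\cdot f$, gives $f(b)\prec f(z)$. Then $Jf(z)(b-z)\prec0$ by (\ref{pcf}), contrary to the choice of $z$. The last claim follows again from the mean value theorem.
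\end{proof}

\begin{lemma}\label{objcut}
Let $f$ be pseudoconvex on $S$, and let $\lambda\cdot f$ be $\kappa$-Lipschitz on $S$ for all $\lambda\in\Lambda$. Suppose that $a,b\in S$, $\kappa\norm{a-b}<\eps/2$, and $p=\lambda\cdot Jf(b)$ with $\lambda\in\Lambda$. If $p\cdot(c-b)\ge0$, then
\[
p\cdot(y-c)<0\quad\textrm{for all}\quad y\in T(a).
\]
In particular, $p=0$ implies $T(a)=\emptyset$.
\end{lemma}
\begin{proof}
For $y\in T(a)$ we have $f(y)\preceq f(a)-(\eps/2)e\prec f(b)$. Hence $p\cdot(y-b)<0\le p\cdot(c-b)$.
\end{proof}

\begin{theorem}\label{th1}
Let $S\subset X\cap B$ be a known compact convex set with nonempty interior. Let $f$ be pseudoconvex on $S$, and let $\lambda\cdot f$ be $\kappa$-Lipschitz on $S$ for all $\lambda\in\Lambda$. Then every $x^0\in S$ is joined to an $\eps$-solution by a polygonal path with $O(s\log(\kappa/\eps))$ segments, along which $f$ strictly decreases with respect to $C$. The path can be found from $O(s\log^2(\kappa/\eps))$ values of $Jf$, without any value of $f$.
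\end{theorem}
\begin{proof}
Put $G_0=S$. Given $x^j$ and $G_j$, let $c$ be the centroid of $G_j$ and $v=c-x^j$. If $Jf(c)v\prec0$, take $a=b=c$ and any $\lambda\in\Lambda$. Otherwise, start from $a=x^j$, $b=c$ and bisect: the midpoint $z$ replaces $a$ if $Jf(z)v\prec0$, and replaces $b$ if not. After $O(\log(\kappa/\eps))$ steps we have $\kappa\norm{a-b}<\eps/2$. Since $Jf(b)v\not\prec0$, we can choose $\lambda\in\Lambda$ with $\lambda\cdot Jf(b)v\ge0$.

In both cases, $p=\lambda\cdot Jf(b)$ satisfies $p\cdot(c-b)\ge0$. Put $x^{j+1}=a$. If $a\ne x^j$, then $f$ strictly decreases along $[x^j,a]$ by Lemma \ref{segment}. If $p=0$, then $a$ is an $\eps$-solution by Lemma \ref{objcut}, and we stop. Otherwise, put
\begin{equation}\label{update}
G_{j+1}=\{y\in G_j\mid p\cdot(y-c)\le0\}.
\end{equation}
By (\ref{nest}) and Lemma \ref{objcut}, $T(x^j)\subset G_j$ for all $j$.

Suppose that $f(y)\preceq f(x^j)-\eps e$ for some $y\in S$. Then $T(x^j)$ contains the set $y+\frac{\eps}{4\kappa}(S-y)$. Gr\"unbaum's theorem yields $(\eps/4\kappa)^s\le(2/3)^j$, that is, $j=O(s\log(\kappa/\eps))$.
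\end{proof}

\section{FJ-pseudoconvex vector problems in polynomial time}\label{s4}

We turn to the general problem (P). The feasible set is now unknown and possibly nonconvex. Moreover, condition (\ref{pcg}) concerns only multipliers which are exactly active, and a bisection need never meet a point with such a multiplier. The next lemma turns (\ref{pcg}) into a statement about steps of a fixed length.

\begin{lemma}\label{step}
Let {\rm (P)} be FJ-pseudoconvex and satisfy {\rm (R1)}. If $a\in S$ and $y\in T(a)$, then $a+t(y-a)\in S$ for $0\le t\le\eps/(4\kappa)$.
\end{lemma}
\begin{proof}
Suppose the contrary. Let $t_0<\eps/(4\kappa)$ be the infimum of the values $t\ge0$ which give infeasible points, and put $z=a+t_0(y-a)$. Then $z\in S$ and $\kappa\norm{z-a}<\eps/2$, so $f(y)\prec f(z)$. There are $t_i\downarrow0$ and $\mu_i\in M$ such that
\[
\mu_i\cdot g(z+t_i(y-z))>0\ge\mu_i\cdot g(z).
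\]
A limit point $\mu\in M$ of $(\mu_i)$ satisfies $\mu\cdot g(z)=0$ and $\mu\cdot Jg(z)(y-z)\ge0$. This contradicts (\ref{pcg}).
\end{proof}

In the rest of the section, we use the numbers
\[
\rho:=\frac{\eps}{16\kappa^4},\qquad\tau:=\frac{\rho}{8\kappa^2}.
\]

\begin{lemma}\label{ball}
Let {\rm (P)} be $\kappa$-regular. If $x\in S$ is not an $\eps$-solution, then $T(x)$ contains a ball of radius $2\rho$.
\end{lemma}
\begin{proof}
Take $y\in S$ with $f(y)\preceq f(x)-\eps e$. By (R2) and the minimax theorem, there is $d\in B$ with $\mu\cdot[g(y)+Jg(y)d]\le-1/\kappa$ for all $\mu\in M$. Put $t=\eps/(4\kappa^2)$, and let $z=y+td+w$, where $\norm w\le2\rho=t/(2\kappa^2)$. Then $\norm{z-y}\le2t$, so $z\in X$. Since $\mu\cdot g(y)\le t\mu\cdot g(y)$, Taylor's formula gives
\[
\mu\cdot g(z)\le-\frac t\kappa+\kappa\norm w+2\kappa t^2\le0\quad\textrm{for all}\quad\mu\in M.
\]
Thus $z\in S$. Finally, $z\in T(x)$, because $2\kappa t\le\eps/2$.
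\end{proof}

\begin{lemma}\label{cut}
Let {\rm (P)} be FJ-pseudoconvex and $\kappa$-regular, $x\in S$ and $c\in X\cap B$. With $O(\log(\kappa/\eps))$ evaluations one can find $a\in S$ with $f(a)\preceq f(x)$, and either conclude that $T(a)=\emptyset$ or find $p\ne0$ such that
\begin{equation}\label{cutineq}
p\cdot(y-c)\le\rho\norm p\quad\textrm{for all}\quad y\in T(a).
\end{equation}
\end{lemma}
\begin{proof}
Let $v=c-x$. Call a point $z\in[x,c]$ good iff
\[
z\in S,\qquad f(z)\preceq f(x),\qquad Jf(z)v\prec0.
\]
If $c$ is good, we apply Lemma \ref{objcut} with $a=b=c$ and any $\lambda\in\Lambda$. Otherwise, we start from $a=x$, $b=c$ and bisect. A good midpoint replaces $a$, and any other midpoint replaces $b$. After $O(\log(\kappa/\eps))$ steps, $\norm{a-b}\le\tau^2$. At that moment $a\in S$, $f(a)\preceq f(x)$, and $b$ is not good.

If $b\in S$ and $Jf(b)v\not\prec0$, we choose $\lambda\in\Lambda$ with $\lambda\cdot Jf(b)v\ge0$ and apply Lemma \ref{objcut}.

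In the remaining case, $[a,b]$ contains an infeasible point $z$. Indeed, otherwise $b\in S$ and $Jf(b)v\prec0$, so Lemma \ref{segment} gives $f(b)\prec f(a)\preceq f(x)$, and $b$ is good. We do not have to find $z$. There exists $\mu_0\in M$ with $\mu_0\cdot g(z)>0\ge\mu_0\cdot g(a)$. Hence $\mu_0\cdot g(a)>-\kappa\tau^2$. By the mean value theorem, $\mu_0\cdot Jg(z')(c-a)>0$ at some $z'\in[a,z]$, and therefore $\mu_0\cdot Jg(a)(c-a)>-2\kappa\tau^2$. As $\tau\le1/2$, these two inequalities show that the known vector
\[
g(a)+\tau Jg(a)(c-a)+2\kappa\tau^2k
\]
does not belong to $-K$. Separating it from $-K$, we obtain $\mu\in M$ such that $p:=\mu\cdot Jg(a)$ satisfies
\begin{equation}\label{sep}
\mu\cdot g(a)+\tau\,p\cdot(c-a)\ge-2\kappa\tau^2.
\end{equation}
Let $y\in T(a)$. The point $a+\tau(y-a)$ is feasible by Lemma \ref{step}, so Taylor's formula gives
\[
\mu\cdot g(a)+\tau\,p\cdot(y-a)\le2\kappa\tau^2.
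\]
Subtracting (\ref{sep}), we get
\[
p\cdot(y-c)\le4\kappa\tau=\rho/(2\kappa).
\]
Inequality (\ref{sep}) also gives $\mu\cdot g(a)\ge-4\kappa\tau\ge-1/(2\kappa)$. By (R2), applied to $a$ and $\mu$, we have $\norm p\ge1/(2\kappa)$. This proves (\ref{cutineq}).
\end{proof}

To count arithmetic operations, we need access to the given convex sets. A separation routine for a convex set decides whether a point lies in the set and whether it lies in its interior. For a point outside the interior, it returns a nonzero separating vector.

\begin{theorem}\label{th2}
Let {\rm (P)} be FJ-pseudoconvex and $\kappa$-regular, and let $x^0\in S$. Then an $\eps$-solution $x$ with $f(x)\preceq f(x^0)$ can be found deterministically
\begin{itemize}
\item[{\rm (a)}] with $O(s\log^2(\kappa/\eps))$ evaluations;
\item[{\rm (b)}] with $O(s^2\log^2(\kappa/\eps))$ evaluations and calls to separation routines for $C$, $K$ and $X$, and a number of real arithmetic operations polynomial in $s$, $n$, $m$ and $\log(\kappa/\eps)$.
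\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $G_0=X\cap B$. Given $x^j$ and $G_j$, apply Lemma \ref{cut} to $x^j$ and the centroid $c$ of $G_j$, and put $x^{j+1}=a$. If the lemma shows that $T(a)=\emptyset$, stop. Otherwise, define $G_{j+1}$ by (\ref{update}).

Suppose that $T(x^j)$ contains a ball of radius $2\rho$. By (\ref{nest}), the points of this ball satisfy all the inequalities (\ref{cutineq}) obtained so far. Hence the concentric ball of radius $\rho$ lies in $G_j$. Gr\"unbaum's theorem gives $\rho^s\le(2/3)^j$. Thus after $O(s\log(1/\rho))$ iterations we have a point $x$ for which $T(x)$ contains no ball of radius $2\rho$. It is an $\eps$-solution by Lemma \ref{ball}.

(b) Replace the sets $G_j$ by the ellipsoids of the central cut ellipsoid method \cite{gls88}, starting from $B$. If the center $c$ is outside $X\cap B$, keep the current point and cut by a hyperplane which separates $c$ from $X\cap B$. Otherwise, use Lemma \ref{cut}. Each update takes $O(s^2)$ operations, one of which is a square root, and multiplies the volume by at most $\exp(-1/(2s+2))$. The preceding argument shows that $O(s^2\log(1/\rho))$ iterations suffice.
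\end{proof}

Without a constraint qualification, the same method finds an approximate Fritz John point. In the next statement $\kappa$ can be enlarged at will, so any accuracy can be reached.

\begin{corollary}
Let {\rm (P)} be FJ-pseudoconvex and satisfy {\rm (R1)}, and let $\lambda\cdot Jf$ be $\kappa$-Lipschitz for all $\lambda\in\Lambda$. With $O(s\log^2\kappa)$ evaluations one can find $x\in S$ such that $f(x)\preceq f(x^0)$ and
\[
\norm{\lambda\cdot Jf(x)+\mu\cdot Jg(x)}+|\mu\cdot g(x)|\le1/\kappa
\]
for some $\lambda\in C^*$, $\mu\in K^*$ with $\lambda\cdot e+\mu\cdot k=1$.
\end{corollary}
\begin{proof}
Run method (a) with $\eps=1/(8\kappa^3)$. Lemma \ref{cut} uses (R2) only for one computed pair $(a,\mu)$. If (R2) fails there, return $a$, with $\lambda=0$. If this never happens, the method ends at a point $x$ for which $T(x)$ contains no ball of radius $2\rho$.

Suppose that $x$ has no multipliers with the required property. The minimax theorem gives $d\in B$ such that $\lambda\cdot Jf(x)d\le-1/\kappa$ and $\mu\cdot[g(x)+Jg(x)d]\le-1/\kappa$ for all $\lambda\in\Lambda$, $\mu\in M$. Let $t=1/(8\kappa^2)$ and $z=x+td+w$ with $\norm w\le t/(4\kappa^2)$. As in Lemma \ref{ball}, both $\lambda\cdot[f(z)-f(x)]$ and $\mu\cdot g(z)$ are at most
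\[
-t/\kappa+\kappa\norm w+2\kappa t^2\le-\eps/2.
\]
So $T(x)$ contains a ball of radius $t/(4\kappa^2)\ge2\rho$, a contradiction.
\end{proof}

\section{A lower bound for FJ-pseudoconvex problems}\label{s5}

In this section, we prove that Theorem \ref{th2}(a) is nearly optimal.

\begin{theorem}\label{th3}
There are absolute constants $c_0>0$ and $s_0$ with the following property. Let
\[
s\ge s_0,\qquad s\le1/\eps\le\exp(s/\ln s),\qquad\kappa=\eps^{-40}.
\]
Suppose that a randomized method makes at most $n_0$ evaluations and finds an $\eps$-solution with probability at least $1/2$ for every $\kappa$-regular FJ-pseudoconvex problem in $\R^s$ and every feasible starting point. Then
\[
n_0\ge c_0\,\frac{s\ln^2(\kappa/\eps)}{\ln\ln s}.
\]
This holds already for $C=\R_+$, $K=\R^2_+$ and a linear objective function.
\end{theorem}

The hard problem has $J$ levels on decreasing scales. Each level consists of $N$ random inequalities, where $N$ is proportional to $s$, and it hides the later levels. An inequality affects the gradient of the constraint only in a thin layer with a random position. We show that a method has to meet a fixed proportion of these layers in order to pass a level, and that each of them costs about $\ln(1/\eps)$ queries.

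We assume throughout that $s$ is large enough. With $\alpha$ from Proposition \ref{prob}, put
\[
d=s-1,\qquad N=\lfloor\alpha d\rfloor,\qquad q=\Bigl\lfloor\frac{N^2}{2400s}\Bigr\rfloor,\qquad Q=\lfloor q\ln(1/\eps)\rfloor,
\]
\[
\theta=(\ln s)^{-2},\qquad P=\lceil\eps^{-5}\rceil,\qquad\delta=\frac{\eps}{2P}.
\]
Let $J$ be the largest integer with $\theta^{3J}\ge48\eps$. Then $J\le s$, $Q\le s^2$, and
\begin{equation}\label{JQ}
JQ=\Omega\bigl(s\ln^2(1/\eps)/\ln\ln s\bigr).
\end{equation}

For $1\le j\le J$ and $1\le i\le N$, choose independently and uniformly
\[
a_{ji}\in\{-1,1\}^d,\qquad\xi_{ji}\in\{0,2\delta,\dots,2(P-1)\delta\}\subset[0,\eps).
\]
The pairs $(a_{ji},\xi_{ji})$ are the rows of level $j$. Let $u_j$ be the solution of least norm of the system
\begin{equation}\label{sys}
a_{ji}\cdot u=-1,\qquad i=1,\dots,N,
\end{equation}
if it exists and has norm at most $1$. Otherwise, let $u_j=0$. Put $y_1=0$ and $y_{j+1}=y_j+\theta^ju_j$. Thus $y_j$ depends only on the levels before $j$. For $x=(v,h)\in\R^d\times\R$, define
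\[
w_j(v)=\theta^{-j}(v-y_j),\qquad\varphi_{ji}(v)=\theta^{3j}\Bigl(a_{ji}\cdot w_j(v)+\frac18\norm{w_j(v)}^2+\frac12\Bigr),
\]
\[
\ell_{ji}(x)=\varphi_{ji}(v)+\xi_{ji}-h,\qquad\Psi_j(x)=\delta^{-2}\sum_{l\le j}\sum_{i\le N}(\ell_{li}(x))_+^2,
\]
and let $\chi(t)=1-(2-t)_+^2$. On $X=\{x\mid\norm x<2\}$ we consider the problem
\[
\textrm{minimize }h\textrm{ subject to }\ g_1(x):=\norm x^2-1\le0,\quad g_2(x):=\chi(\Psi_J(x))\le0,\tag{H}
\]
with starting point $x^0=(0,1/2)$. The second constraint means that $\Psi_J(x)\le1$.

We say that a point $x=(v,h)$ is
\begin{itemize}
\item $j$-ordinary iff $a_{ji}\cdot w_j(v)\ge-\norm{w_j(v)}/4$ for some $i$;
\item $j$-typical iff $a_{li}\cdot w_l(v)\le\norm{w_l(v)}\ln s$ for all $l>j$ and all $i$;
\item $j$-far iff $\ell_{li}(x)\ge2\delta$ for some $l\le j$ and some $i$.
\end{itemize}
At a $j$-far point $\Psi_j\ge4$, so $\chi\circ\Psi_j$ and $g_2$ are equal to $1$ in a neighborhood of it.

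\begin{lemma}\label{hide}
Let $x=(v,h)$ be $j$-ordinary and $j$-typical. Then $g_2=\chi\circ\Psi_j$ near $x$. If $x$ is feasible, then $h>5\eps$.
\end{lemma}
\begin{proof}
Put $r=\norm{w_j(v)}$ and $\Delta=\theta^{3j}(r+2)^2/32$. Then $\Delta\ge6\eps$. Since $4(r^2-2r+4)-(r+2)^2=3(r-2)^2$, we have
\[
\max_i\varphi_{ji}(v)\ge\theta^{3j}(r^2-2r+4)/8\ge\Delta.
\]
Let $l>j$. From $\norm{y_l-y_j}\le2\theta^j$ we get $\norm{w_l(v)}\le R:=\theta^{j-l}(r+2)$. Here $R\ge2\ln^2s$, so
\begin{equation}\label{later}
\varphi_{li}(v)\le\theta^{3l}\Bigl(R\ln s+\frac{R^2}8+\frac12\Bigr)\le\theta^{3l}R^2\le\theta^{3j+1}(r+2)^2\le\frac\Delta2.
\end{equation}
If $x$ is $j$-far, then it is infeasible and the claim holds. Otherwise, $h>\Delta-2\delta\ge5\eps$. Then (\ref{later}) gives $\ell_{li}(x)\le-\Delta/2+\eps+2\delta<0$ for all $l>j$. Hence $\Psi_J=\Psi_j$ near $x$.
\end{proof}

\begin{lemma}\label{valid}
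With probability $1-o(1)$ as $s\to\infty$, the problem {\rm (H)} is FJ-pseudoconvex and $\kappa$-regular, the point $x^0$ is feasible, and the optimal value is at most $\eps$.
\end{lemma}
\begin{proof}
By Proposition \ref{prob}(b), with probability $1-o(1)$ every system (\ref{sys}) has a solution of norm at most $2\sqrt{N/d}\le1$. For $l>j$, the vector $u_l$ is independent of $a_{ji}$. Also, $w_l(0)$ is independent of $a_{li}$. By Proposition \ref{prob}(a) and a union bound, with probability $1-o(1)$ we have $a_{ji}\cdot u_l\le\ln s$ for all $i$ and $l>j$, and $x^0$ is $1$-typical. Suppose that all these events occur.

Since $w_1(0)=0$, inequality (\ref{later}) shows that $\varphi_{li}(0)\le\theta^3/2$ for all $l,i$. Hence $\Psi_J(x^0)=0$, and $x^0$ is feasible. The vector $w=w_j(y_{J+1})=\sum_{l\ge j}\theta^{l-j}u_l$ satisfies $\norm w^2\le2$ and $a_{ji}\cdot w\le-1+2\theta\ln s\le-3/4$. Thus $\varphi_{ji}(y_{J+1})\le0$ for all $j,i$, and the point $(y_{J+1},\eps)\in B$ is feasible.

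We check FJ-pseudoconvexity. Condition (\ref{pcf}) holds because the objective is linear, and $g_1$ satisfies (\ref{pcg}) because it is strictly convex. Let $x=(v,h)$ and $x'=(v',h')$ be feasible, $h'<h$ and $g_2(x)=0$. Then $\Psi_J(x')\le\Psi_J(x)=1$. This excludes $v'=v$, since lowering $h$ alone increases every $\ell_{li}$. So all $\ell_{li}$ are strictly convex on $[x,x']$. Consequently, $\Psi_J$ is convex on this segment and strictly convex near $x$. It follows that
\[
\nabla g_2(x)(x'-x)=2\nabla\Psi_J(x)(x'-x)<0.
\]

We check (R1). On $X$, the values, gradients and Hessians of the $JN\le s^2$ functions $\ell_{li}$ have norms at most $s$. So $\Psi_J$ and $\nabla\Psi_J$ are Lipschitz with constant $A=4s^4\delta^{-2}\le64\eps^{-16}$. Then $g_2$ and $\nabla g_2$ are Lipschitz with constant $4A+2A^2\le\kappa$. The other requirements are clear, with $e=1$ and $k=(1,1)$.

Finally, let $x$ be feasible and $t=\Psi_J(x)\le1$. Convexity of $g_1$ and $\Psi_J$ gives
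\[
g_1(x)+\nabla g_1(x)(x^0-x)\le-3/4,
\]
\[
g_2(x)+\nabla g_2(x)(x^0-x)\le\chi(t)-t\chi'(t)=t^2-3\le-2.
\]
Since $\norm{x^0-x}\le2$, the left side of (R2) is at least $3/8$.
\end{proof}

Fix the random choices of the method. We regard its output as one more query, which is then repeated forever. We also let the method query $x^0$ after any sequence of answers for which its behavior is undefined.

We define an auxiliary run with phases $j=1,\dots,J$. In phase $j$, the queries are answered as if $g_2$ were $\chi\circ\Psi_j$. The phase ends after $Q$ answers, in which case we call it full. It ends earlier if a query is not $j$-ordinary. That query is left unanswered and is passed to the next phase. The state of the method at the beginning of phase $j$ depends only on the levels before $j$. The queries answered in phase $j$ depend only on the levels up to $j$.

\begin{lemma}\label{full}
Each phase is full with probability at least $19/20$.
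\end{lemma}
\begin{proof}
Fix the levels before $j$, and write $a_i$, $\xi_i$ for $a_{ji}$, $\xi_{ji}$. We say that a query $x$, answered in this phase, touches row $i$ iff $x$ is not $j$-far and $\ell_{ji}(x)>0$. In that case $0<\ell_{ji}(x)<2\delta$, so $x$ and $a_i$ determine $\xi_i$. The answer to a query is determined by whether it is $j$-far and, if it is not, by the rows which it touches.

{\it Step 1. The probability that at least $q$ different rows are touched is at most $\eps^q$.}
Fix $a_1,\dots,a_N$ as well. Consider a vector $(\xi_1,\dots,\xi_N)$ for which at least $q$ rows are touched. Order these rows by the time of the first touch, breaking ties by the index. Record
\begin{itemize}
\item $Q$ bits, which show which queries are $j$-far;
\item the indices of the first $q$ touched rows, and the times of their first touches;
\item the values $\xi_i$ of the other $N-q$ rows.
\end{itemize}
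The record determines the vector. Indeed, we can replay the phase. At each recorded first touch we recover $\xi_i$ from the current query. Until all $q$ values are recovered, we know all the rows touched so far, and so we can compute the answer and the next query. There are at most $2^Q(QN)^qP^{N-q}$ records. Since $2^Q\le\eps^{-q}$ and $QN\le s^3\le\eps^{-3}$, the probability is at most $\eps^{-4q}P^{-q}\le\eps^q$.

{\it Step 2. The probability that the phase ends early with fewer than $q$ rows touched is at most $1/25$.}
Now all the rows of level $j$ are random. We simulate the phase by questions about single rows. For each query $x=(v,h)$ we proceed as follows.
\begin{itemize}
\item[(i)] Ask for $i=1,2,\dots$ whether $a_i\cdot w_j(v)\ge-\norm{w_j(v)}/4$, until the first positive reply. If there is none, the phase ends early.
\item[(ii)] Ask for $i=1,2,\dots$ whether $\ell_{ji}(x)\ge2\delta$, until the first positive reply.
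\item[(iii)] If $x$ is not $j$-far, ask for each undisclosed row whether $\ell_{ji}(x)>0$. If so, disclose $(a_i,\xi_i)$.
\end{itemize}
We stop when the phase ends or when $q$ rows have been disclosed. The transcript is determined by two symbols from $\{1,\dots,N,\textrm{none}\}$ for each query, and by the times, indices and values of at most $q$ disclosures. Using $\ln(1/\eps)\le s/\ln s$, we see that the logarithm of the number of transcripts is at most
\begin{equation}\label{count}
2Q\ln(N+2)+q\ln(1+QN2^dP)\le3qs.
\end{equation}

Each question concerns one row and is chosen from the previous replies. Therefore the rows which produce a given transcript $\sigma$ range over a Cartesian product, and they remain independent when $\sigma$ is given. Let $\pi_\sigma$ be the probability of $\sigma$. Put $\bar a_i=\E(a_i\mid\sigma)$ and $V_\sigma=\sum_i\norm{\bar a_i}^2$. For a fixed $\sigma$, Jensen's inequality and Proposition \ref{prob}(a) give
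\[
\exp(V_\sigma)\le\E\Bigl(\exp\sum_i\bar a_i\cdot a_i\Bigm|\sigma\Bigr)\le\frac{\exp(V_\sigma/2)}{\pi_\sigma}.
\]
Thus $V_\sigma\le2\ln(1/\pi_\sigma)$. For $i\ne i'$, conditional independence gives $\E(\bar a_i\cdot\bar a_{i'})=\E(a_i\cdot a_{i'})=0$. By (\ref{count}),
\[
\E\Bigl\lVert\sum_i\bar a_i\Bigr\rVert^2=\sum_\sigma\pi_\sigma V_\sigma\le2\sum_\sigma\pi_\sigma\ln\frac1{\pi_\sigma}\le6qs.
\]
Suppose that the simulation stops in (i). Then the transcript determines a vector $w\ne0$ with $a_i\cdot w<-\norm w/4$ for all $i$. The same inequalities hold for $\bar a_i$, so $\norm{\sum_i\bar a_i}\ge N/4$. By Markov's inequality, this has probability at most $96qs/N^2\le1/25$.

The lemma follows, because $\eps^q+1/25\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Lemma \ref{full} and Markov's inequality, with probability at least $9/10$ at least half of the phases are full. Then the auxiliary run answers at least $JQ/2$ queries.

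If $(v,h)$ is answered in phase $j$ and $l>j$, then $w_l(v)$ depends only on the levels before $l$, so it is independent of $a_{li}$. By Proposition \ref{prob}(a), the probability that some query answered in some phase $j$ is not $j$-typical is at most
\[
JQ\cdot JN\exp\bigl(-(\ln s)^2/2\bigr)=o(1).
\]
Outside this event, Lemma \ref{hide} shows that all the answers of the auxiliary run are the true answers for (H). By induction, its answered queries are the first queries of the true run. Each of them is infeasible or has $h>5\eps$. When the conclusions of Lemma \ref{valid} hold, none of them is an $\eps$-solution.

Suppose that $n_0+1\le JQ/2$. We have shown that, for any fixed random choices of the method, with probability at least $4/5$ the problem (H) belongs to the class, $x^0$ is feasible, and the output is not an $\eps$-solution. Averaging over these choices, we contradict the assumed probability of success. Hence $n_0+1>JQ/2$, and (\ref{JQ}) completes the proof.
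\end{proof}

\begin{remark}
A factor $\log\log s$ remains between Theorems \ref{th2} and \ref{th3}, and the lower bound is proved only in the stated range of parameters. The hardness of (H) comes from its constraint. We do not know whether the second logarithm is necessary in Theorem \ref{th1}, where the feasible set is known.
\end{remark}

\section{The complexity of FJ-pseudoinvex problems}\label{s6}

Sufficiency of the Fritz John conditions does not by itself make a problem tractable. We show this by a resisting oracle argument in the manner of \cite{ny83}.

\begin{theorem}\label{th4}
Every deterministic method which finds a $1/5$-solution of each $10$-regular FJ-pseudoinvex problem in $\R^s$ makes at least $\exp(s/8)-1$ evaluations in the worst case. This holds already for a scalar objective function on the unit ball.
\end{theorem}
\begin{proof}
Let $C=K=\R_+$, $e=k=1$, $X=\{x\mid\norm x<2\}$, $g(x)=\norm x^2-1$ and $x^0=0$. Regard the output as the last query, and suppose that there are always fewer than $\exp(s/8)$ queries.

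Call a smooth function $F$ on $\R^s$ admissible iff the eigenvalues of its Hessian stay in a compact subset of $(0,2)$ and its minimizer $z$ satisfies $\norm z<1/2$. We first find an admissible objective function whose minimizer is never queried. Start from $F(x)=\norm x^2/2$. Suppose that query number $t$ is the first one equal to $z$. Add to $F$ a small multiple of a smooth compactly supported function which vanishes near the earlier queries and has a nonzero gradient at $z$. The new function is admissible and produces the same first $t$ queries, none of which is its minimizer. After finitely many such changes, no query equals $z$.

By Proposition \ref{prob}(c), there is a unit vector $u$ with $u\cdot(x-z)<\norm{x-z}/2$ for all queries $x$. For small $\gamma>0$, the convex function
\[
\psi(x)=\sqrt{\norm{x-z}^2+\gamma^2}-2u\cdot(x-z)-2\gamma
\]
is positive at all queries, while $\psi(z)=-\gamma$. Take a smooth function $\omega$ with $0\le\omega'\le1$, $\omega=0$ on $[0,\infty)$ and $\omega'=1$ on $(-\infty,-\gamma/2]$. Put
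\[
f=F+\omega\circ\psi.
\]
We have $\norm{\nabla f}\le5+3$ on $X$, so the problem with objective $f$ is $10$-regular.

Let $x\in B$. If $\psi(x)>-\gamma/2$, then $x\ne z$, and convexity gives $\nabla F(x)(z-x)<0$ and $\nabla\psi(x)(z-x)<0$. Hence $\nabla f(x)(z-x)<0$. Also, $\nabla g(x)(z-x)<0$ when $g(x)=0$. So $x$ is not a Fritz John point. If $\psi(x)\le-\gamma/2$, then $\nabla f(x)=\nabla(F+\psi)(x)$. Such a point can be a Fritz John point only if it is the unique minimizer of the strictly convex function $F+\psi$ on $B$. Thus there is at most one Fritz John point, and it must be the global minimizer of $f$ on $B$. By Ivanov's theorem, the problem is FJ-pseudoinvex.

Since $f=F$ near all the queries, the method returns the same point $x$ for $f$ as for $F$, and $f(x)\ge F(z)$. But $z+u/2\in B$ and $\psi(z+u/2)\le-1/2-\gamma$, so
\[
f(z+u/2)\le F(z)+\frac14-\frac12\le f(x)-\frac14.
\]
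Therefore $x$ is not a $1/5$-solution, a contradiction.
\end{proof}

\end{document}
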